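\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\atr}{\operatorname{\overline{tr}}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Community Capacity of General Hypergraph Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Embedding methods represent the vertices of a hypergraph by vectors and detect communities as clusters of these vectors. We determine how many communities can be detected. Consider the hypergraph embedding model on $n$ vertices, uniform or non-uniform, whose $r$-dimensional embedding vectors scatter around $K=o(n)$ Gaussian centers. Let $\log K\sim Rr\to\infty$, and let the average degree be proportional to $r$. We give an explicit constant $R_c>0$, the community capacity, at which an all-or-nothing transition occurs. If $R<R_c$, then $K$-means applied to the Bayes estimate of the hypergraph labels all but a vanishing fraction of the vertices correctly. If $R>R_c$, then no procedure labels more than a vanishing fraction correctly, even when the centers are known. In particular, $n^{0.99}$ communities can be recovered at logarithmic degree. We also obtain the limiting optimal error in hypergraph estimation. The results are information-theoretic.
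\end{abstract}

\noindent\textbf{Keywords:} All-or-nothing transition, Gaussian mixture, latent space model, mutual information, non-uniform hypergraph

\section{Introduction}

Large networks often have many communities, while the typical vertex takes part in few interactions. The planted partition model is pessimistic about this situation. When the linking probabilities within and between communities have bounded ratio, consistent recovery of $K$ communities requires an average degree of order at least $K$ \citep{ZZ}. In that model all foreign communities look alike to a vertex. In an embedding model they do not, so every interaction says something about where a vertex lies. Since $\mathbb R^r$ has room for exponentially many separated clusters, one may hope to recover far more communities.

\citet{ZW} introduced the hypergraph embedding model (HEM). It pads short hyperedges with a null vertex, so that one embedding governs hyperedges of all sizes, and it defines communities as $K$-means clusters of the embedding vectors. Two aims of the model are to let the vertices of a community fluctuate in every direction, and to estimate the embedding and the communities jointly. Their consistency theorem allows $K$ and $r$ to diverge. It requires, however, an average degree much larger than $Kr\log n$ and a within-community scatter that tends to zero. This leaves open how many communities the model can support when the scatter is comparable to the distance between centers.

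Sharp thresholds in non-uniform hypergraphs are known for block models with a fixed number of communities \citep{DW,FSZ}. For latent space hypergraphs, \citet{LXZ} gave error rates for a locally initialized algorithm. For graphs, the closest model is the Gaussian mixture block model of \citet{LS}, who analyzed spectral clustering of two communities when the degree exceeds the dimension by a polylogarithmic factor. \citet{FZ} obtained exact recovery in that model, again for two communities. When the mixture is observed directly, the threshold for decoding exponentially many random centers is the Gaussian channel capacity of \citet{Sh}, and \citet{RBO} showed that it also governs learning of the centers. For embeddings with independent coordinates, and hence no communities, \citet{CNYOY} computed the optimal estimation error by the non-rigorous replica method, and \citet{BKR} proved a formula of this kind for fully observed matrices of slowly growing rank in Gaussian noise.

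In this paper we find the sharp threshold for community detection in HEM when both $r$ and the degree are of order $\log K$. There are three results. The main one is an explicit capacity $R_c$ such that $K=e^{Rr}$ communities can be recovered almost perfectly if $R<R_c$, and not at all if $R>R_c$. Next, we compute the optimal error in estimating the hypergraph on both sides of the threshold. Finally, both rest on a formula for the mutual information under the clustered prior. We know of no earlier sharp threshold for a diverging number of clusters in a latent space network of diverging dimension, even for graphs.

Section 2 collects notation and standard facts. Section 3 describes the model, the capacity and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\odot$, and $\av_e$ is the average over tuples $e\in[n]^k$. Scalar functions act on symmetric matrices through their eigenvalues. For a family $M=(M_1,\dots,M_n)$ of $r\times r$ matrices, put
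\[
\atr M=\frac1{nr}\sum_i\tr M_i,\qquad
\|M\|_\square=\max_{g\in[-1,1]^n}\frac1{nr}\Big\|\sum_i g_iM_i\Big\|_* .
\]
Mutual information, entropy and relative entropy are $\MI$, $\Ent$ and $\KL$. The standard Gaussian measure on $\mathbb R^r$ is $\mathsf G$, and $Z\sim N(0,1)$. The letters $L$ and $c$ denote positive constants that do not depend on $n$.

Let $X$ be a random matrix with rows $x_1,\dots,x_n\in\mathbb R^r$. For a family $h$ of positive semidefinite matrices, $Y^h$ is the observation $(h_i^{1/2}x_i+z_i)_{i\le n}$, with fresh independent $z_i\sim\mathsf G$. We use the following facts.

\begin{itemize}
\item[(F1)] Observing $Y^h$ and $Y^{h'}$ is equivalent to observing $Y^{h+h'}$, and $\MI(X;Y^h)\le\frac12\sum_i\tr\{h_i\Cov(x_i)\}$. For bounded $X$ and other data $O$, the gradient of $\MI(X;O,Y^h)$ in $h_i$ is $\frac12E\,\Cov(x_i\mid O,Y^h)$ \citep{RPD}.
\item[(F2)] If $O$ has law $p$, then $E\,\KL\{p(\cdot\mid X)\|p'\}=\MI(X;O)+\KL(p\|p')$ for every law $p'$. Relative entropy with respect to a product measure is superadditive over blocks of coordinates.
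\item[(F3)] The product $\odot$ preserves positive semidefiniteness, and $\|M\odot M'\|\le\|M\|\|M'\|$ (Schur). For convex differentiable $g$ and symmetric $M,M'$, we have $\tr g(M')\ge\tr g(M)+\tr\{g'(M)(M'-M)\}$ (Klein).
\item[(F4)] Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and consider a class of sets of VC dimension $d$. With probability at least $1-\delta$, every set $U$ in the class has $P_N(U)\le2P(U)+4\{d\log(2N+1)+\log(4/\delta)\}/N$. This follows from Theorem 5.1 of \citet{BBL} and Sauer's lemma.
\end{itemize}

\section{Community detection in hypergraph}

\subsection{Hypergraph embedding with many communities}

Fix a range $m\ge2$ and constants $\rho\in(0,1)$ and $\beta>0$. Let the centers $C_1,\dots,C_K$ and the fluctuations $\varepsilon_1,\dots,\varepsilon_n$ have law $\mathsf G$, and let the labels $\psi^*_1,\dots,\psi^*_n$ be uniform on $[K]$, all independently. Put
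\begin{equation}\label{model}
x_i=\sqrt\rho\,C_{\psi_i^*}+\sqrt{1-\rho}\,\varepsilon_i,\qquad
\theta_e=\theta_e(X)=\frac1{\sqrt r}\sum_{j=1}^r\prod_{i\in e}x_{ij}.
\end{equation}
Given $X$, each set $e$ of $k$ vertices, $2\le k\le m$, is independently a hyperedge with probability $s_{n,k}\,\sigma(\theta_e)$, where $\sigma(y)=(1+e^{-\beta y})^{-1}$. We observe only the resulting hypergraph $\cA$.

This is HEM with embedding vectors $r^{-1/(2m)}x_i$ and null vertex $r^{-1/(2m)}\mathbf 1_r$. The law of $X$ is, up to scale, that of Scenario 1 of \citet{ZW}, where $\rho=0.8$. We make two changes. Each hyperedge size may have its own sparsity factor. Also, the vectors are scaled so that the logits stay of order one as $r$ grows; under the bound on vector norms used in their theory, typical logits would tend to zero.

\begin{assumption}\label{ass}
As $n\to\infty$, we have $K\to\infty$, $K=o(n)$, $r^{-1}\log K\to R\in(0,\infty)$, and $\binom nk s_{n,k}/(nr)\to\gamma_k\in[0,\infty)$, where not all $\gamma_k$ are zero.
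\end{assumption}

Thus $r\to\infty$ and $r=O(\log n)$, and there are about $\gamma_knr/2$ hyperedges of size $k$. A common sparsity factor corresponds to $\gamma_k=0$ for $k<m$.

\subsection{Community capacity}

Let $\phi(p)=p\log p$. For $v\in[0,1]$ let $\sigma_v(y)=E\sigma(y+\sqrt{1-v}\,Z)$. Define
\[
\Psi(v)=E\phi\{\sigma_v(\sqrt v Z)\}-\phi(\tfrac12),\qquad
H(q)=\sum_{k=2}^m\gamma_k\Psi(q^k),\qquad
\xi(y)=-\tfrac12\{y+\log(1-y)\}.
\]
The \emph{community capacity} is
\begin{equation}\label{cap}
R_c=\Phi_\rho-\Phi_0,\qquad\text{where}\quad
\Phi_\rho=\max_{0\le y<1}\big[H\{\rho+(1-\rho)y\}-\xi(y)\big].
\end{equation}
We shall also need
\[
\Xi(q)=\min\Big\{\xi(q),\ R+\xi\Big(\frac{(q-\rho)_+}{1-\rho}\Big)\Big\},\qquad 0\le q<1 .
\]
Here $q$ stands for the fraction of the variance of $x_i$ that the data explain. The two branches of $\Xi$ are the costs of reaching $q$ without decoding the label and with decoding it. The function $H$ is strictly increasing (Section A.1), so $\max_q\{H(q)-\Xi(q)\}=\max\{\Phi_0,\Phi_\rho-R\}$.

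\subsection{Estimation}

Fix $k$ with $\gamma_k>0$. Let $\widehat\Theta$ be the $n\times n^{k-1}$ matrix whose entry at $e\in[n]^k$ is $\hat\theta_e=E(\theta_e\mid\cA)$ if the vertices of $e$ are distinct, and zero otherwise. For $\psi:[n]\to[K]$, let $\Pi_\psi$ be the projection of $\mathbb R^n$ onto the vectors that are constant on the classes of $\psi$. We apply $K$-means to the rows of $\widehat\Theta$:
\begin{equation}\label{est}
\hat\psi\in\arg\min_\psi\|\widehat\Theta-\Pi_\psi\widehat\Theta\|_F^2 .
\end{equation}
This estimator uses the scalar parameters of the model, but not the centers.

It is convenient for $H-\Xi$ to have a unique maximizer. The convex function $t\mapsto\max_q\{tH(q)-\Xi(q)\}$ is differentiable at all but countably many $t$, and there the maximizer is unique. If uniqueness fails at $t=1$, we compute \eqref{est} after keeping each hyperedge independently with such a probability $t$, sufficiently close to one.

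\section{Asymptotic theory}

\subsection{Optimal error in estimating $\Theta$}

We first find how much the hypergraph reveals about the embedding and about the labels.

\begin{proposition}\label{prop}
Under Assumption \ref{ass},
\[
\frac{\MI(X;\cA)}{nr}\to H(1)-\max\{\Phi_0,\Phi_\rho-R\},\qquad
\frac{\MI(\psi^*;\cA)}{nr}\to\min\{R,R_c\}.
\]
\end{proposition}

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{ass} holds and that $H-\Xi$ has a unique maximizer $q_*$. If $\gamma_k>0$, then for every set $e$ of $k$ vertices,
\[
E(\hat\theta_e-\theta_e)^2\to1-q_*^k .
\]
\end{theorem}

No estimator has smaller risk than the posterior mean, and the estimator zero has limiting risk one. For $R>R_c$ the number $q_*$ maximizes $H-\xi$ and does not depend on $\rho$. Above capacity, the communities are therefore of no help in estimation. For $R<R_c$ we have $q_*\ge\rho$.

\subsection{Sharp threshold in community detection}

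The error of a labeling is the scaled Hamming distance
\[
\err(\psi^*,\psi)=\min_{\pi}\frac1n\sum_{i=1}^n\mathbf 1\{\psi^*_i\ne\pi(\psi_i)\},
\]
where $\pi$ ranges over the permutations of $[K]$. The following is our main result.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(a)] If $R<R_c$, then the estimator \eqref{est} satisfies $\err(\psi^*,\hat\psi)\to0$ in probability.
\item[(b)] If $R>R_c$, then $\err(\psi^*,\tilde\psi)\to1$ in probability for every estimator $\tilde\psi$, even one that is given $C_1,\dots,C_K$.
\end{itemize}
\end{theorem}

Since $H$ is strictly increasing, $R_c>0$. For $q=\rho+(1-\rho)y$ we have
\[
\xi(q)-\xi(y)=\frac12\log\frac1{1-\rho}-\frac\rho2(1-y).
\]
Taking the maximizer $y$ in \eqref{cap} gives
\begin{equation}\label{shannon}
0<R_c<\frac12\log\frac1{1-\rho}.
\end{equation}
The upper bound is Shannon's capacity for decoding the label from $x_i$ itself. It is approached as $\sum_k\gamma_k\to\infty$, by the same identity, because the maximizers of $H-\xi$ then tend to one.

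As an example, let $K=\lfloor n^a\rfloor$ for any $a\in(0,1)$, and use a common sparsity factor. The threshold then lies at a constant multiple of $n^{1-m}\log n$. This is the order of sparsity that \citet{ZW} required to be exceeded for fixed $K$ and $r$. With their value $\rho=0.8$, a large enough constant permits $K=e^{Rr}$ for any $R<\frac12\log5$.

At low density the two tasks cannot be separated. Suppose that $H(1)\le1/4$. Convexity of $\Psi$ gives $H(q)\le q^2/4<\xi(q)$ for $q>0$, so $\Phi_0=0$ and $R_c\ge H(\rho)$. Above capacity $q_*=0$, and no estimate of $\theta_e$ improves on zero. Below capacity almost every label is recovered. In this range the embedding can be estimated only because it is clustered, which supports treating the two jointly.

The proof trades hyperedges for Gaussian side observations. This follows the interpolation method of \citet{BM} and the Hamilton--Jacobi approach of \citet{Mo} and \citet{CMX}, and we reveal a few rows as in \citet{Mon}. Three further steps are needed. The mixture prior lacks the strong concentration of measure of a product prior, so we optimize over priors under an entropy penalty. A related change of measure is used for strong converses by \citet{TW}. The link is nonlinear, so we prove a central limit theorem for $\theta_e$ under the posterior by Stein's method. Finally, we pass from entropy to Hamming error through the geometry of $K$-means.

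\section{Conclusion}

At average degree proportional to $r$, a hypergraph embedding of dimension $r$ supports $e^{R_cr}$ communities to first order in the exponent, with $R_c$ given by \eqref{cap}. Hyperedges of different sizes enter only through the function $H$. We do not claim that \eqref{est} can be computed in polynomial time. The capacity of efficient algorithms remains open, as do the threshold for recovering every label and the case of very unequal communities.

\appendix
\section{Proofs}

\subsection{Regular designs}

Let $B_v$ be a Brownian motion, and let $p,p',p''$ be the values of $\sigma_v,\sigma_v',\sigma_v''$ at $B_v$. These are martingales in $v$, and It\^o's formula gives
\[
\Psi'(v)=\tfrac12E(p'^2/p),\qquad \Psi''(v)=\tfrac12E\{(p''-p'^2/p)^2/p\}.
\]
Since $|\sigma'|,|\sigma''|\le L\sigma$, the functions $\Psi$ and $H$ are strictly increasing and convex on $[0,1]$, with bounded second derivatives.

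For a tuple $e$ put $f_e=\bigodot_{i\in e}x_i$. Fix an enumeration of the rationals and a sequence $\eta_n\to0$. Let $\cT$ be the compact set of matrices $X$ with the following properties.
\begin{itemize}
\item[(T1)] Every monomial $p$ of degree at most four has $|n^{-1}\sum_ip(x_i)-\int p\,d\mathsf G|\le r^{-3}$.
\item[(T2)] For $2\le k\le m$ and each of the first $\lfloor1/\eta_n\rfloor$ rationals $u$, the $n\times n^{k-1}$ matrix $N^u$ with entries $e^{\ii u\theta_e}-e^{-u^2/2}$ has $\|N^u\|\le\eta_nn^{k/2}$.
\end{itemize}
For large $n$, and tuples of any length from $1$ to $m$, (T1) implies
\begin{equation}\label{typ}
\|X\|\le2\sqrt n,\quad \max_j\frac1n\sum_ix_{ij}^4\le4,\quad
\av_e\Big(\frac{|f_e|^2}r-1\Big)^2\le\frac Lr,\quad
\|(x_ix_i^T-I)\|_\square\le\frac2{\sqrt r}.
\end{equation}
The third bound follows by expanding the square. For the last, the second moment matrix of $\mathrm{vec}(xx^T-I)$ has norm $2$ under $\mathsf G$, so its empirical version has norm at most $4$. Hence $\|n^{-1}\sum_ig_i(x_ix_i^T-I)\|_F\le2$. By convexity, the first two bounds also hold for conditional expectations of a $\cT$-valued matrix.

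A \emph{design} of rate $R$ assigns to each vertex $i$ a deterministic list of $K_i$ vectors, where $\max_i|r^{-1}\log K_i-R|\to0$. It defines a law $P$ with independent rows $x_i=\sqrt\rho\,\mu_i+\sqrt{1-\rho}\,\varepsilon_i$, where $\mu_i$ is uniform on the $i$th list. The design is \emph{regular} if $P(\cT)\to1$ and
\begin{equation}\label{vc}
P(\mu_i\in U)\le2\,\mathsf G(U)+r^4/K_i
\end{equation}
for every $i$ and every set $U=\{p\ge0\}$ with $p$ a polynomial of degree at most two.

Conditioning \eqref{model} on $C=(C_1,\dots,C_K)$ gives a design of rate $R$. For $0<R'<R$, split $[K]$ into $K_0=\lceil e^{(R-R')r}\rceil$ groups whose sizes differ by at most one, and let $b_i$ be the group of $\psi_i^*$. Conditioning on $(C,b)$ gives a design of rate $R'$.

\begin{lemma}\label{l1}
If $\eta_n\to0$ slowly enough, both designs are regular outside events of vanishing probability.
\end{lemma}

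\begin{proof}
The sets $U$ have VC dimension at most $(r+2)^2$. So \eqref{vc} follows from (F4) with $\delta=K^{-2}$ and a union bound over the groups. By Markov's inequality it remains to show that $X\in\cT$ with high probability under \eqref{model}.

Rows with distinct labels are independent with law $\mathsf G$. Each average in (T1) thus has variance $O(1/K)$, and Chebyshev's inequality with a union bound gives (T1). Next, $n^{-2k}E\tr(N^uN^{u*})^2$ is an average of expected products of four entries, two of them conjugated, at the corners of a rectangle. With probability tending to one, the $2k$ vertices involved have distinct labels. The four logits are then normalized sums of $r$ independent identically distributed vectors with uncorrelated coordinates. They converge to independent standard normals. The average therefore tends to zero for each $u$, which gives (T2).
\end{proof}

In Sections A.2--A.5 we fix a regular design of rate $R$.

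\subsection{Gaussian side observations}

A direct minimization gives
\begin{equation}\label{j}
j(\lambda):=\min\big[\tfrac12\log(1+\lambda),\ R+\tfrac12\log\{1+(1-\rho)\lambda\}\big]
=\min_{0\le q<1}\{\Xi(q)+\tfrac\lambda2(1-q)\}.
\end{equation}

\begin{lemma}\label{l2}
Let $\nu$ be a law on $\cT$ with $\KL(\nu\|P)=o(nr)$, and let $0\preceq h_i\preceq LI$ be deterministic.
\begin{itemize}
\item[(a)] $E_\nu\sum_ix_i^Th_ix_i=\sum_i\tr h_i+o(nr)$.
\item[(b)] $\MI_\nu(X;Y^h)/(nr)\ge\atr j(h)-o(1)$.
\item[(c)] If $\nu=P(\cdot\mid\cT')$ with $P(\cT')\ge c$, then $\MI_\nu(X;Y^{\lambda I})/(nr)\le j(\lambda)+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two transfers. First, fix $\eta>0$ and consider a quadratic form of bounded operator norm in $(\mu_i,\varepsilon_i,z_i)$. If $\mu_i$ had law $\mathsf G$, the form would be within $\eta r$ of its mean except with probability $e^{-cr}$. By \eqref{vc}, applied conditionally on $(\varepsilon_i,z_i)$, it is within $\eta r$ of this same value under $P$, with a smaller $c$. Second, if events $E_i$ depend only on $(x_i,z_i)$ and have $P(E_i)\le e^{-cr}$, then data processing and (F2) give
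\[
\sum_i\nu(E_i)\le\{\KL(\nu\|P)+n\log2\}/(cr)=o(n).
\]
Together with the bound $\sum_i|x_i|^4\le2nr^2$ on $\cT$, these prove (a).

For (b), fix $i$ and omit it from the notation. Let $y=h^{1/2}x+z$, with densities $p(y\mid x)$, $p(y\mid\mu)$ and $p(y)$ under $P$. The density $p_0=\int p(\cdot\mid\mu)\mathsf G(d\mu)$ is that of $N(0,I+h)$. Put $a_\rho=\frac12\log\det\{I+(1-\rho)h\}$ and $d=-\frac r2\log(2\pi e)$. Except with probability $e^{-cr}$, the logarithms of $p(y\mid x)$, $p(y\mid\mu)$ and $p_0(y)$ are within $\eta r$ of $d$, $d-a_\rho$ and $d-a_0$.

Let $\tau=e^{d-a_\rho+\eta r}$. By Markov's inequality, except with probability $2e^{-cr}$, the list elements with $p(y\mid\mu)\le\tau$ carry at least half of the posterior mass. For such a $y$, \eqref{vc} gives
\[
p(y)\le2\int_0^\tau P\{\mu:p(y\mid\mu)\ge l\}\,dl\le4p_0(y)+2r^4\tau/K_i .
\]
So $\iota_i=\log\{p(y\mid x)/p(y)\}$ satisfies
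\[
\iota_i\ge\min(a_0,a_\rho+Rr)-3\eta r\ge\tr j(h_i)-3\eta r
\]
except with exponentially small probability. The negative part of $\iota_i$ has mean at most one given $x_i$. By (F2) and data processing, $\MI_\nu(X;Y^h)\ge\sum_iE_\nu\iota_i-\KL(\nu\|P)$. The second transfer now gives (b).

In (c), both $E_\nu\|X\|_F^2$ and $E_\nu\sum_i|\varepsilon_i|^2$ equal $nr+o(nr)$. The Gaussian maximum entropy bound gives the first branch of $j$. Applying it conditionally on $(\mu_i)$, whose entropy is at most $\sum_i\log K_i$, gives the second.
\end{proof}

\subsection{A perturbed variational problem}

Let $F(\kappa)=\max_q\{H(q)+\kappa q-\Xi(q)\}$ for $\kappa\in\mathbb R$. This function is convex and Lipschitz. Call $\kappa>0$ \emph{admissible} if $F$ is twice differentiable there, as it is almost everywhere. Fix an admissible $\kappa$. The maximizer is then $q_\kappa=F'(\kappa)\in(0,1)$. For some $\delta_0\in(0,\kappa/4]$ and all $s$, we have $F(\kappa+s)\le F(\kappa)+sq_\kappa+s^2/(8\delta_0)$. Taking $s=4\delta_0(q-q_\kappa)$ gives
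\begin{equation}\label{growth}
H(q)+\kappa q+2\delta_0(q-q_\kappa)^2-\Xi(q)\le F(\kappa)\qquad\text{for all }q.
\end{equation}
Constants may now depend on $\kappa$ and $\delta_0$. For $\delta\in\{\delta_0,2\delta_0\}$ and $t\in[0,1]$, define
\[
G_t(q)=(1-t)H(q)+\kappa q+\delta(q-q_\kappa)^2,\qquad
\ell_t(\lambda)=\min_{0\le q\le1}\{\tfrac\lambda2(1-q)+G_t(q)\},
\]
and let $q_t(\lambda)$ be the minimizer. The function $G_t$ is nondecreasing and strongly convex. Hence $q_t(0)=0$, the map $q_t$ is Lipschitz, $\ell_t'=(1-q_t)/2$, and $\partial_t\ell_t=-H(q_t)$. Also $\ell_t$ is constant for $\lambda\ge2G_0'(1)$. Klein's inequality for the convex function $\ell_t(\lambda)+L\lambda^2$ gives
\begin{equation}\label{klein}
\atr\ell_t(h+\Delta)\ge\atr\ell_t(h)+\tfrac12\atr[\Delta\{I-q_t(h)\}]-L\atr\Delta^2 .
\end{equation}

Let $\cA_t$ be the hypergraph with sparsity factors $ts_{n,k}$. Comparing it, by (F2), with independent hyperedges of probabilities $ts_{n,k}$ shows that $\MI(X;\cA_t)\le Lnr$ under every law of $X$. Fix compact sets $\cT'\subseteq\cT$ with $P(\cT')\ge c$. For laws $\nu$ on $\cT'$ and deterministic families $h\succeq0$, put
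\[
J_t(\nu,h)=\frac{\MI_\nu(X;\cA_t,Y^h)+\sqrt r\,\KL(\nu\|P)}{nr}-tH(1)-\atr\ell_t(h),\qquad W(t)=\min_{\nu,h}J_t(\nu,h).
\]
Truncating the eigenvalues of $h$ at $2G_0'(1)$ does not increase $J_t$. By compactness and lower semicontinuity, the minimum is thus attained with $\|h_i\|\le L$, and we consider only such minimizers.

Given $(t,\nu,h)$, write
\[
D=(\cA_t,Y^h),\qquad \bar X=E_\nu(X\mid D),\qquad Q_i=q_t(h_i),
\]
and take expectations under $\nu$. A sequence of triples, in which $t$ may vary with $n$, is \emph{stable} if $\|h_i\|\le L$ and
\begin{equation}\label{stable}
J_t(\nu,h)\le W(t)+o(1),\qquad \frac{E\|X-\bar X\|_F^2}{nr}\le\atr(I-Q)+o(1).
\end{equation}
Since $W(t)\le J_t\{P(\cdot\mid\cT'),0\}\le L$, the first condition forces $\KL(\nu\|P)=o(nr)$. Call a random variable $V$ \emph{$\eta$-weak} if $\MI(V;Y^{sI}\mid D)\le\{\eta+o(1)\}nr$ for each $s\in(0,1]$, where the noise in $Y^{sI}$ is independent of $(X,D,V)$.

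\begin{lemma}\label{l3}
Every sequence of minimizers is stable. Every stable sequence has the following properties.
\begin{itemize}
\item[(a)] If $V$ is $\eta$-weak with $\eta\le1$, then $E\|E(X\mid D,V)-\bar X\|_F^2\le\{L\sqrt\eta+o(1)\}nr$.
\item[(b)] $E\|(\bar x_ix_i^T-Q_i)\|_\square\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M_i=\Cov(x_i\mid D)-(I-Q_i)$. At a minimizer, (F1) and first-order optimality give $EM_i\succeq0$ and $\tr(h_iEM_i)=0$. So $EM_i$ is supported on the kernel of $h_i$, where $Q_i$ vanishes. If $\Pi_i$ projects onto this kernel, then $\tr EM_i\le Ex_i^T\Pi_ix_i-\tr\Pi_i$. Lemma \ref{l2}(a) gives \eqref{stable}.

(a) By \eqref{klein} and \eqref{stable}, $\MI(X;Y^{sI}\mid D)/(nr)\ge\frac s2\atr(I-Q)-Ls^2-o(1)$. By (F1),
\[
\tfrac s2E\|X-E(X\mid D,V)\|_F^2\ge\MI(X;Y^{sI}\mid D,V)=\MI(X;Y^{sI}\mid D)-\MI(V;Y^{sI}\mid D).
\]
With the second condition in \eqref{stable}, this shows that $V$ lowers the mean squared error by at most $\{Ls+2\eta/s+o(1)\}nr$. Optimize over $s$.

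(b) Take a $1/2$-net, in operator norm, of the symmetric matrices of norm at most one. Let $\Omega$ consist of the pairs $\omega=(g,\Delta)$ with $g\in\{\pm1\}^n$ and $\Delta$ in the net. We may assume that $\log|\Omega|\le n+2r^2\le2n$. Fix $s\in(0,1]$ and put
\[
\Delta_i^\omega=I-g_i\Delta\succeq0,\qquad d_\omega=\tfrac s2\sum_i\tr\{\Delta_i^\omega(I-Q_i)\}.
\]
Let $\iota_\omega=\log\{p(O_\omega\mid X)/p(O_\omega)\}$ for the data $O_\omega=(D,Y^{s\Delta^\omega})$. We claim that
\begin{equation}\label{unif}
E\min_\omega(\iota_\omega-d_\omega)\ge\MI(X;D)-Ls^2nr-o(nr).
\end{equation}

Fix $\epsilon>0$. Define $\iota_\omega^\epsilon$ by computing the denominator with the link $\max(\sigma,\epsilon)$. A comparison of the two likelihoods gives $\iota_\omega\ge\iota_\omega^\epsilon-L\epsilon nr$ pointwise.

Condition on $X$, and take densities relative to independent hyperedges of probabilities $ts_{n,k}$ and pure Gaussian noise. Subtract from $\iota_\omega^\epsilon$ the term $\log p(\cA_t\mid X)$, which does not depend on $\omega$. What remains changes by at most $\log(2/\epsilon)$ when one hyperedge is switched. It is also $L\sqrt{nr}$-Lipschitz in the Gaussian noise, since $\nu$ is supported on $\cT$. The hyperedge probabilities sum to at most $Lnr$. By the martingale form of Bernstein's inequality and Gaussian concentration, its centered log moment generating function is at most $L_\epsilon\lambda^2nr$ for $|\lambda|\le c_\epsilon$. Put $u_\omega(X)=E(\iota_\omega^\epsilon\mid X)$. As $\log|\Omega|=o(nr)$, we obtain
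\[
E\max_\omega\{u_\omega(X)-\iota^\epsilon_\omega\}=o(nr).
\]

Let $\omega(X)$ minimize $u_\omega(X)-d_\omega$, and let $\nu_\omega$ be $\nu$ conditioned on $\omega(X)=\omega$. By (F2), $E_{\nu_\omega}u_\omega\ge\MI_{\nu_\omega}(X;O_\omega)$. The mean of $\KL(\nu_{\omega(X)}\|P)$ is at most $\KL(\nu\|P)+\log|\Omega|$. Average the inequality $J_t(\nu_\omega,h+s\Delta^\omega)\ge J_t(\nu,h)-o(1)$ over $\omega(X)$ and use \eqref{klein}. This gives
\[
E\min_\omega\{u_\omega(X)-d_\omega\}\ge\MI(X;D)-Ls^2nr-\sqrt r\log|\Omega|-o(nr).
\]
Since $\epsilon$ is arbitrary, \eqref{unif} follows.

Now let $\omega$ be any function of $D$. Applying (F1) conditionally on $D$ gives
\[
E\iota_\omega\le\MI(X;D)+\tfrac s2E\sum_i\tr\{\Delta^\omega_i\Cov(x_i\mid D)\}.
\]
As $s$ is arbitrary, \eqref{unif} yields $E\atr(\Delta^\omega M)\ge-o(1)$. We also have $E\atr M\le o(1)$ by \eqref{stable}. Choosing $\omega$ to maximize $\sum_ig_i\tr(\Delta M_i)$ shows that $E\|M\|_\square\to0$.

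Finally,
\[
\bar x_ix_i^T-Q_i=\bar x_i(x_i-\bar x_i)^T+E(x_ix_i^T-I\mid D)-M_i .
\]
The middle family is negligible by \eqref{typ} and Jensen's inequality. For the first, use a $1/2$-net of all matrices of norm at most one, and let $V=(g,\Delta)$ maximize $\sum_ig_i\bar x_i^T\Delta(x_i-\bar x_i)$. Then $\Ent(V)\le2n$, so $V$ is $0$-weak. The expectation of this maximum is unchanged if $x_i$ is replaced by $E(x_i\mid D,V)$. It is therefore $o(nr)$, by (a) and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A central limit theorem under the posterior}

For $e\in[n]^k$, put $\bar\theta_e=\theta_e(\bar X)$ and $v_e=r^{-1}\mathbf 1^T(\bigodot_{i\in e}Q_i)\mathbf 1$. By (F3) and \eqref{typ}, $v_e\in[0,1]$ and $\av_e(\theta_e^2+\bar\theta_e^2)\le L$.

\begin{lemma}\label{l4}
Consider a stable sequence, and let $e$ be uniform on $[n]^k$, where $2\le k\le m$. Then, in probability,
\[
E(\theta_e\mid D)-\bar\theta_e\to0,\qquad E\{\sigma(\theta_e)\mid D\}-\sigma_{v_e}(\bar\theta_e)\to0 .
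\]
In every subsequential limit $(\bar\theta,v)$ in law of $(\bar\theta_e,v_e)$, the law of $\bar\theta$ given $v$ is $N(0,v)$.
\end{lemma}

\begin{proof}
Fix $u\in\mathbb R$. Let $g_e$ be complex functions of $D$, with $|g_e|\le1$, that vanish on tuples with a repeated vertex. We first prove that
\begin{equation}\label{stein}
E\,\av_e\big[g_ee^{\ii u\theta_e}\{\theta_e-\bar\theta_e-\ii u(1-v_e)\}\big]\to0 .
\end{equation}
Put $\zeta=\|(x_ix_i^T-I)\|_\square+\|(\bar x_ix_i^T-Q_i)\|_\square$, so that $E\zeta\to0$.

\emph{Step 1: reduction to one row.} For $e=(i_1,\dots,i_k)$ and a position $a$, write $i=i_a$, and let $e'$ consist of the other entries. Put
\[
f=f_{e'},\qquad w=\bigodot_{l<a}\bar x_{i_l}\odot\bigodot_{l>a}x_{i_l},\qquad
\Sigma=\bigodot_{l<a}Q_{i_l}\odot\bigodot_{l>a}I .
\]
Telescoping gives
\[
\theta_e-\bar\theta_e=\sum_ar^{-1/2}(x_i-\bar x_i)^Tw,\qquad 1-v_e=\sum_ar^{-1}\tr\{(I-Q_i)\Sigma\}.
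\]
The matrix $\Sigma$ does not depend on $i$ and has norm at most one. Replacing $\tr\{(I-Q_i)\Sigma\}$ by $(x_i-\bar x_i)^T\Sigma x_i$ therefore changes the average in \eqref{stein} by at most $L\zeta$. So it suffices to show, for each $a$, that
\begin{equation}\label{goal}
E\sum_i(x_i-\bar x_i)^TS_i(x_i)=o(nr),
\end{equation}
where
\[
S_i(y)=\av_{e'}\big[g_e\chi(y)(\sqrt r\,w-\ii u\Sigma y)\big],\qquad \chi(y)=\exp(\ii uf^Ty/\sqrt r).
\]

\emph{Step 2: two bounds.} By (F3) and \eqref{typ}, the matrices $\av_{e'}ww^T$ and $\av_{e'}ff^T$ have norm at most $L$. Thus, for any scalars $d_{e'}$,
\begin{equation}\label{bessel}
|\av_{e'}d_{e'}w|^2+|\av_{e'}d_{e'}f|^2\le L\,\av_{e'}|d_{e'}|^2 .
\end{equation}
In particular, $\sum_i|S_i(x_i)|^2\le Lnr$. We also have, whenever $|d_{e'}|\le1$,
\begin{equation}\label{frob}
\|\av_{e'}d_{e'}(wf^T-\Sigma)\|_F^2\le Lr\zeta .
\end{equation}
To see this, replace the factors $\bar x_{i_l}x_{i_l}^T$ or $x_{i_l}x_{i_l}^T$ of $wf^T$ by $Q_{i_l}$ or $I$, one at a time. In the $l$th difference, average over $i_l$ first. The result has the form $\av(M\odot N)$, where the average is over the remaining indices and $N$ is the product of the other factors. Here $\|M\|\le L$ and $\|M\|_*\le2r\zeta$, so $\|M\|_F^2\le Lr\zeta$. Each entry of $N$ has mean square at most $L$, by the fourth moment bound in \eqref{typ}. The Cauchy--Schwarz inequality, applied to each entry, gives \eqref{frob}.

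\emph{Step 3: $S_i(x_i)$ is nearly determined by weak information.} Fix a large integer $B$. Color the vertices independently and uniformly with $B$ colors, and let $\mathcal R$ be the first color class. Let $y_i=x_i+\sqrt B\,z_i'$ with fresh Gaussian noise, and put $V=(\mathcal R,X_{\mathcal R},y)$.

Since $P$ is a product, (F2) shows that the informations $\MI(X_{\text{class}};D,Y^{sI})$ of the $B$ classes sum to at most $\MI(X;D,Y^{sI})+\KL(\nu\|P)\le Lnr$. By (F1), the observation $y$ adds at most $Lnr/B$. Hence $V$ is $(L/B)$-weak.

Define $S_i'$ as $S_i$, but with the weights $g_e'=B^{k-1}g_e\mathbf 1\{e'\subseteq\mathcal R\}$. Then $S_i'(y_i)$ is a function of $(D,V)$. We compare it with $S_i(x_i)$ in three stages.

Given $(X,D)$, the weights $g'_e$ have mean $g_e$, and they are independent for disjoint tuples $e'$. Two random tuples meet with probability $O(1/n)$, and $\av_{e'}|w|^2\le Lr$. So
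\[
E\sum_i|S_i'(x_i)-S_i(x_i)|^2\le L_Br^2=o(nr).
\]

Next, the Jacobian of $S_i'$ at $y$ is
\[
\ii u\,\av_{e'}[g_e'\chi(y)(wf^T-\Sigma)]+u^2r^{-1/2}\av_{e'}[g_e'\chi(y)\Sigma yf^T].
\]
By \eqref{bessel} and \eqref{frob}, its squared Frobenius norm is at most $L_B(r\zeta+|y|^2/r)$. The Gaussian Poincar\'e inequality gives $E\sum_i|S_i'(y_i)-E_{z'}S_i'(y_i)|^2=o(nr)$.

Lastly, a Gaussian integral gives
\[
E_{z'}S_i'(y_i)=\av_{e'}\big[g_e'\chi(x_i)e^{-Bu^2|f|^2/(2r)}(\sqrt r\,w-\ii u\Sigma x_i+Bu^2r^{-1/2}\Sigma f)\big].
\]
By \eqref{typ} and \eqref{bessel}, its squared distance from $e^{-Bu^2/2}S_i'(x_i)$ is at most $L_B(1+|x_i|^2/r)$.

Therefore $U_i=e^{Bu^2/2}S_i'(y_i)$ satisfies $E\sum_i|U_i-S_i(x_i)|^2=o(nr)$. In particular $E\sum_i|U_i|^2\le Lnr+o(nr)$, with $L$ independent of $B$. Up to $o(nr)$, the left side of \eqref{goal} equals
\[
E\sum_i\{E(x_i\mid D,V)-\bar x_i\}^TU_i .
\]
By Lemma \ref{l3}(a), its modulus is at most $\{LB^{-1/4}+o(1)\}nr$. Letting $B\to\infty$ proves \eqref{goal}, and hence \eqref{stein}.

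\emph{Step 4: conclusion.} Tuples with a repeated vertex have vanishing probability, and we discard them. Let $\varphi_e(u)=E(e^{\ii u\theta_e}\mid D)$. Choosing the phases $g_e$ in \eqref{stein} shows that
\[
\varphi_e'(u)-\{\ii\bar\theta_e-u(1-v_e)\}\varphi_e(u)\to0\quad\text{in }L^1
\]
for each $u$. The case $u=0$ is the first assertion. The $L^1$ norms are bounded locally uniformly in $u$, so integration gives
\[
\varphi_e(u)-\exp\{\ii u\bar\theta_e-u^2(1-v_e)/2\}\to0\quad\text{in }L^1 .
\]
The second assertion follows by approximating $\sigma$ on compact sets with uniformly bounded trigonometric polynomials.

For an integer $d\ge0$, the power $v_e^d$ is the inner product of a vector depending only on $i_1$ and one depending only on $(i_2,\dots,i_k)$, both of norm at most one. Hence $|\av_ev_e^dN^u_e|\le n^{-k/2}\|N^u\|\to0$ for rational $u$, by (T2). In the limit,
\[
E\big[v^d\exp\{\ii u\bar\theta-u^2(1-v)/2\}\big]=e^{-u^2/2}Ev^d\qquad\text{for all }d .
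\]
Thus $E(e^{\ii u\bar\theta}\mid v)=e^{-u^2v/2}$, which is the last assertion.
\end{proof}

\subsection{The mutual information of a regular design}

For every law of $X$,
\begin{equation}\label{deriv}
\frac{\partial_t\MI(X;D)}{nr}=\sum_k\gamma_kE\,\av_e\Big(\phi\{\sigma(\theta_e)\}-\phi[E\{\sigma(\theta_e)\mid D\}]\Big)+o(1),
\end{equation}
with a uniform error term. Indeed, let $s$ be the sparsity factor of a single set $e$, and let $p$ be the posterior mean of $\sigma(\theta_e)$ given all other data. By the chain rule, $\MI(X;D)$ depends on $s$ only through $E\{\mathrm{kl}(s\sigma(\theta_e)\|s)-\mathrm{kl}(sp\|s)\}$, where $\mathrm{kl}$ is the binary relative entropy. We have $\partial_s\mathrm{kl}(sp\|s)=\phi(p)-p+1+O(s)$, and the linear terms cancel in expectation. Finally, $p$ is within $O(s)$ of the full posterior mean except with probability $O(s)$, and $s=O(r/n)$.

\begin{lemma}\label{l5}
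For admissible $\kappa$, with $\cT'=\cT$ and $\delta=\delta_0$, the sequence $(1,P(\cdot\mid\cT),2\kappa I)$ is stable and has $Q_i=q_\kappa I$. Moreover, $\MI_P(X;\cA)/(nr)\to H(1)-F(0)$.
\end{lemma}

\begin{proof}
We begin with a general $\cT'$. The function $W$ is Lipschitz, and wherever it is differentiable, $W'(t)$ equals $\partial_tJ_t$ at any minimizer. By (T2), $\theta_e$ is asymptotically standard normal. So \eqref{deriv} and Lemmas \ref{l3} and \ref{l4} give
\[
W'(t)=\atr H(Q)-\sum_k\gamma_k\av_e\Psi(v_e)+o(1).
\]
The error is uniform in $t$, because the lemmas allow $t$ to vary with $n$. Put $\mathcal V=\atr(Q-q_\kappa I)^2$. We claim that
\begin{equation}\label{two}
-o(1)\le W'(t)\le L\mathcal V+o(1).
\end{equation}

For $k\ge2$ we have $\sum_{j,l}|Q_{i,jl}|^k\le\sum_j\{(Q_i^2)_{jj}\}^{k/2}\le\tr Q_i^k$. The inequality of arithmetic and geometric means then gives $v_e\le(kr)^{-1}\sum_{i\in e}\tr Q_i^k$. As $\Psi$ is increasing and convex, $\av_e\Psi(v_e)\le\atr\Psi(Q^k)$. This is the lower bound.

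For the upper bound, let $\bar Q=n^{-1}\sum_iQ_i$ and $\bar q=\atr Q$. Then
\[
\av_ev_e=\frac1r\sum_{j,l}(\bar Q_{jl})^k\ge\bar q^k-\frac1r\sum_{j\ne l}(\bar Q_{jl})^2\ge\bar q^k-\mathcal V .
\]
By Jensen's inequality, $\sum_k\gamma_k\av_e\Psi(v_e)\ge H(\bar q)-L\mathcal V$. Since $H''$ is bounded, $\atr H(Q)\le H(\bar q)+L\mathcal V$. This proves \eqref{two}.

From now on, a tilde marks quantities with $\delta=2\delta_0$, and the others have $\delta=\delta_0$. For any $\lambda$, insert the minimizer from \eqref{j} into the definition of $\tilde\ell_0(\lambda)$. By \eqref{growth}, this gives $j(\lambda)-\tilde\ell_0(\lambda)\ge-F(\kappa)$. Lemma \ref{l2}(b) and the lower bound in \eqref{two} yield
\[
\widetilde W(t)\ge-F(\kappa)-o(1).
\]
Strong convexity gives
\[
\tilde\ell_t(\lambda)-\ell_t(\lambda)\ge\delta_0\min_q\big[\{q-q_t(\lambda)\}^2+(q-q_\kappa)^2\big]=\tfrac{\delta_0}2\{q_t(\lambda)-q_\kappa\}^2 .
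\]
Evaluating $\tilde J_t$ at a minimizer of $J_t$, we obtain
\begin{equation}\label{gap}
\tfrac{\delta_0}2\mathcal V\le W(t)+F(\kappa)+o(1).
\end{equation}
At $\lambda=2G_0'(q_\kappa)$, the minimum defining $\ell_0$ is attained at $q_\kappa$, so $j(\lambda)-\ell_0(\lambda)\le-F(\kappa)$ by \eqref{j}. Lemma \ref{l2}(c) gives $W(0)\le-F(\kappa)+o(1)$. Now \eqref{two}, \eqref{gap} and Gronwall's inequality show that $W(1)\to-F(\kappa)$, and that $\mathcal V\to0$ at $t=1$.

The value $q_1(\lambda)$ is the projection of $q_\kappa+(\lambda-2\kappa)/(4\delta_0)$ onto $[0,1]$, and $\ell_1(2\kappa)=\kappa$. As $q_\kappa\in(0,1)$, a minimizer $(\nu,h)$ at $t=1$ has $\atr|h-2\kappa I|\to0$. By (F1) and Lemma \ref{l2}(a), replacing $h$ by $2\kappa I$ changes $J_1$ by $o(1)$. Put $D_0=(\cA,Y^{2\kappa I})$ and $I_\kappa=H(1)+\kappa-F(\kappa)$. We have shown that every $\cT'$ supports a law $\nu$ with
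\begin{equation}\label{some}
\MI_\nu(X;D_0)+\KL(\nu\|P)\le\{I_\kappa+o(1)\}nr .
\end{equation}

We transfer this bound to $\nu_0=P(\cdot\mid\cT)$. Let $u(X)$ be $(nr)^{-1}$ times the relative entropy of the law of $D_0$ given $X$, with respect to its law under $\nu_0$. This function is continuous. It is at most $L$ on $\cT$, by convexity of relative entropy and the bound $-\log\sigma(y)\le1+\beta|y|$. Suppose that $\cT'=\cT\cap\{u\ge I_\kappa+c\}$ had probability at least $c$ along a subsequence. For the law in \eqref{some}, (F2) and data processing would give $E_\nu u\le I_\kappa+o(1)$, which is impossible. Hence
\[
\MI_{\nu_0}(X;D_0)/(nr)=E_{\nu_0}u\le I_\kappa+o(1).
\]

Now take $\cT'=\cT$. The last bound says that $J_1(\nu_0,2\kappa I)\le W(1)+o(1)$, so it is an asymptotic equality. For $0<s<2\kappa$, compare with $h=(2\kappa-s)I$. By (F1) and \eqref{klein},
\[
\frac s2\cdot\frac{E\|X-\bar X\|_F^2}{nr}\le\ell_1(2\kappa)-\ell_1(2\kappa-s)+o(1)\le\frac s2(1-q_\kappa)+Ls^2+o(1).
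\]
Letting $s\to0$ proves stability.

Removing $Y^{2\kappa I}$ changes the mutual information by at most $L\kappa nr$. Passing from $\nu_0$ to $P$ then changes it by $o(nr)$, since $P(\cT)\to1$ and $\MI(X;\cA)\le Lnr$ under every law. Let $\kappa\to0$ through admissible values.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Lemmas \ref{l1} and \ref{l5} give the stated limit for $\MI(X;\cA\mid C)/(nr)$, and the same limit with $R'$ in place of $R$ for $\MI(X;\cA\mid C,b)/(nr)$. Subtracting,
\begin{equation}\label{hash}
\frac{\MI(b;\cA\mid C)}{nr}\to\max\{\Phi_0,\Phi_\rho-R'\}-\max\{\Phi_0,\Phi_\rho-R\}.
\end{equation}
Since $\Ent(\psi^*\mid b)\le\{R'+o(1)\}nr$, letting $R'\to0$ gives $\MI(\psi^*;\cA\mid C)/(nr)\to\min\{R,R_c\}$. Removing the conditioning on $C$ changes either mutual information by at most $\MI(C;X\mid\psi^*)$. By concavity in the community sizes,
\[
\MI(C;X\mid\psi^*)\le\frac{Kr}2\log\Big\{1+\frac{n\rho}{K(1-\rho)}\Big\}=o(nr).\tag*{\qed}
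\]

\subsection{Proof of Theorem \ref{thm1}}

We work under \eqref{model}. Let $D=(\cA,Y^{2\kappa I},C,\mathbf 1\{X\in\cT\})$ and $\bar X=E(X\mid D)$. By Lemmas \ref{l1} and \ref{l5}, Lemmas \ref{l3} and \ref{l4} apply conditionally, outside an event of vanishing probability, with $v_e=q_\kappa^k$. Put $p_e=E\{\sigma(\theta_e)\mid\cA\}$ and $p_e^+=E\{\sigma(\theta_e)\mid D\}$. Lemma \ref{l4} gives
\[
\sum_k\gamma_k\{E\av_e\phi(p_e^+)-\phi(\tfrac12)\}\to H(q_\kappa).
\]

Let $\Gamma_n(t)$ be the same sum with $D$ replaced by $\cA_t$. It is nondecreasing in $t$, because a sparser hypergraph is a thinning of a denser one. By \eqref{deriv} and Proposition \ref{prop}, $\int_0^t\Gamma_n\to\max_q\{tH(q)-\Xi(q)\}$. This limit has derivative $H(q_*)$ at $t=1$, so $\liminf\Gamma_n(1)\ge H(q_*)$. Since $\phi''\ge1$ on $(0,1]$ and $p_e=E(p_e^+\mid\cA)$,
\[
\tfrac12\sum_k\gamma_kE\av_e(p_e^+-p_e)^2\le H(q_\kappa)-H(q_*)+o(1).
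\]

By uniqueness, $q_\kappa\to q_*$ as $\kappa\to0$. Let $\kappa=\kappa_n\to0$ slowly through admissible values, and put $v=q_*^k$. Then $\bar\theta_e$ converges in law to $N(0,v)$, and in probability
\begin{equation}\label{diag}
p_e-\sigma_v(\bar\theta_e)\to0,\qquad E(\theta_e\mid D)-\bar\theta_e\to0,\qquad
\frac1r\Big\|\frac{\bar X^T\bar X}n-q_*I\Big\|_*\to0 .
\end{equation}
The last limit is Lemma \ref{l3}(b) with $g_i=1$, after taking conditional expectations given $D$.

The map $\sigma_v$ is a homeomorphism from $\mathbb R$ to $(0,1)$. Hence $E(\theta_e\mid D)$ is within $o_p(1)$ of $\sigma_v^{-1}(p_e)$, which is a function of $\cA$. For distinct vertices, $E\theta_e^2\to1$ and $E\theta_e^4\le L(1+r^2/K)$. By uniform integrability, $E(\theta_e\mid D)-\hat\theta_e\to0$ in $L^2$ and $E\hat\theta_e^2\to v$. The risk is $E\theta_e^2-E\hat\theta_e^2$, which tends to $1-v$. \qed

\subsection{Proof of Theorem \ref{thm2}}

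The last lemma says that the true partition is essentially the only one that explains a fraction $\rho$ of the variance of $X$.

\begin{lemma}\label{l6}
Let $R<\frac12\log\frac1{1-\rho}$. If a random labeling $\psi:[n]\to[K]$ has $E\|\Pi_\psi X\|_F^2\ge\{\rho-o(1)\}nr$, then $\err(\psi^*,\psi)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $u_l$ be a unit vector in the direction of the mean of class $l$. Then $\|\Pi_\psi X\|_F^2\le\sum_i(u_{\psi_i}^Tx_i)^2$. For fixed $u$ and $a\in(0,1)$, the Beta distribution of the squared cosine gives
\begin{equation}\label{cone}
\mathsf G\{x:\cos^2(u,x)\ge a\}\le(1-a)^{r/2}e^{o(r)} .
\end{equation}
Fix $a$ with $1-e^{-2R}<a<\rho$, and fix a small $\eta>0$. Say that a unit vector $u$ \emph{captures} vertex $i$ if $\cos^2(u,x_i)\ge a$ and $|u^T\varepsilon_i|\ge\eta\sqrt r$. Condition on centers that satisfy \eqref{vc}, and apply \eqref{vc} given $\varepsilon_i$. The probability that $u$ captures $i$ is at most
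\[
2(1-a)^{r/2}e^{o(r)}+2r^4e^{-\eta^2r/2}/K\le e^{-cr}/K .
\]
Take an $\eta$-net of the sphere with at most $(3/\eta)^r$ points. The vertices are independent given the centers. So the probability that some $K$ net points together capture at least $\eta n$ vertices is at most $(3/\eta)^{rK}2^ne^{-c\eta nr}$. This tends to zero because $K=o(n)$.

Round each $u_l$ to the net. The averages of $||x_i|^2/r-1|$ and $||C_{\psi_i^*}|^2/r-1|$ tend to zero in $L^1$. An uncaptured vertex has either $\cos^2(u,x_i)<a$ or $|u^Tx_i|\le\sqrt\rho\,|u^TC_{\psi^*_i}|+\eta\sqrt r$. Consequently,
\[
\rho-o(1)\le E\,\frac1n\sum_i\max\{a,\ \rho\cos^2(u_{\psi_i},C_{\psi_i^*})\}+L\eta .
\]
As $a<\rho$ and $\eta$ is arbitrary, the average of $1-\cos^2(u_{\psi_i},C_{\psi_i^*})$ tends to zero in probability.

By \eqref{cone} and a union bound, with high probability every two centers have squared cosine at most $1-e^{-6R}$. The line through $u_l$ is then within a small fixed angle of at most one center. So there is a map $\pi:[K]\to[K]$ with $\psi_i^*=\pi(\psi_i)$ for all but $o_p(n)$ vertices.

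The true community sizes $n_l$ satisfy $E\sum_l|n_l-n/K|\le\sqrt{nK}=o(n)$. Hence $\pi$ misses only $o_p(K)$ labels, and so only $o_p(K)$ labels have more than one preimage. These labels account for $o_p(n)$ vertices. The restriction of $\pi$ to the unique preimages extends to a permutation.
\end{proof}

\emph{Part (a).} The capacity is continuous in $(\gamma_k)$, so after the thinning in Section 3.3 we may assume that $q_*$ is unique. As $R<R_c$, we have $q_*\ge\rho$. Keep the notation of Section A.7.

Proposition \ref{prop} gives $\Ent(\psi^*\mid\cA)=o(nr)$. Outside an event of vanishing probability, $\psi^*$ is therefore $0$-weak in the conditional model, for each admissible $\kappa$. By Lemma \ref{l3}(a) and the uniform integrability of $\|X\|_F^2/(nr)$, we can let $\kappa_n\to0$ so slowly that also
\[
E\|E(X\mid D,\psi^*)-\bar X\|_F^2=o(nr).
\]
The matrix with rows $\sqrt\rho\,C_{\psi_i^*}$ is a function of $(D,\psi^*)$, and its expected squared distance from $\Pi_{\psi^*}X$ is at most $Kr$. It follows that
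\begin{equation}\label{truth}
\|\Pi_{\psi^*}\bar X\|_F^2/(nr)\to\rho\quad\text{in probability.}
\end{equation}

Let $\bar\Theta$ be the $n\times n^{k-1}$ matrix with entries $\bar\theta_e$, and let $S=\bar X^T\bar X/n$. Then
\[
n^{-k}\bar\Theta\bar\Theta^T=(nr)^{-1}\bar XS^{\odot(k-1)}\bar X^T .
\]
On $\{X\in\cT\}$ we have $\|S\|\le4$, so \eqref{diag} gives $\|S^{\odot(k-1)}-q_*^{k-1}I\|_F=o_p(\sqrt r)$. Uniformly over orthogonal projections $\Pi$,
\begin{equation}\label{gram}
n^{-k}\|\Pi\bar\Theta\|_F^2=q_*^{k-1}\|\Pi\bar X\|_F^2/(nr)+o_p(1).
\end{equation}
With $\Pi=I$, this shows that $\av_e\bar\theta_e^2$, which is bounded on $\{X\in\cT\}$, tends to $q_*^k$. That is the variance of the limit law of $\bar\theta_e$, so $\bar\theta_e^2\mathbf 1\{X\in\cT\}$ is uniformly integrable. Since $\hat\theta_e-\bar\theta_e\to0$ in probability, we get $n^{-k}\|\widehat\Theta-\bar\Theta\|_F^2\to0$ in probability. Thus \eqref{gram} also holds for $\widehat\Theta$.

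The labeling $\hat\psi$ maximizes $\|\Pi_\psi\widehat\Theta\|_F$. By \eqref{truth} and \eqref{gram}, $\|\Pi_{\hat\psi}\bar X\|_F^2\ge\{\rho-o_p(1)\}nr$. As $\hat\psi$ is a function of $D$, Jensen's inequality gives
\[
E\|\Pi_{\hat\psi}X\|_F^2\ge E\|\Pi_{\hat\psi}\bar X\|_F^2\ge\{\rho-o(1)\}nr .
\]
Lemma \ref{l6} applies by \eqref{shannon}, and proves (a).

\emph{Part (b).} Choose $R'\in(R_c,R)$. Both maxima in \eqref{hash} equal $\Phi_0$, so
\[
\Ent(b\mid\cA,C)\ge n\log K_0-o(nr).
\]
We may assume that $\tilde\psi$ is a function of $(\cA,C)$. Given these, $b$ is determined by the optimal permutation, the set of mislabeled vertices, and the values of $b$ on that set. Hence
\[
\Ent(b\mid\cA,C)\le K\log K+n\log2+n\log K_0\cdot E\,\err(\psi^*,\tilde\psi).
\]
Since $K\log K=o(nr)$ and $\log K_0\ge(R-R')r$, we obtain $E\,\err(\psi^*,\tilde\psi)\to1$. \qed

\end{document}
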